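\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\T{\mathcal{T}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Exp{\mathrm{Exp}}
\def\Log{\mathrm{Log}}
\def\Retr{\mathrm{Retr}}
\def\Riem{\mathrm{Riem}}
\def\grad{\mathrm{grad}\,}
\def\hess{\mathrm{Hess}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Geometric limits of Riemannian acceleration\\ via extrapolation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian nonlinear acceleration returns a weighted average of $k+1$ gradient descent iterates. We show that its rate depends on how the average is formed, even when the manifold and the objective are analytic. For the default recursive average, with the regularization prescribed by its analysis, the worst-case local error factor is $\Theta(1/k)$ instead of the exponentially small Chebyshev factor. This holds on every compact manifold, whenever the linearized iteration has spectrum in $[0,1)$ and two distinct nonzero eigenvalues. On complete manifolds of dimension at least two, the Chebyshev bound is valid for all objectives exactly when every geodesic is minimizing. For schemes that take one step in the span of the transported gradients, from a fixed initial distance and without restarts, no choice of weights more than triples the worst-case convergence exponent of gradient descent. This is already true for principal component problems of size $O(k)$ on which averaging logarithms attains the Chebyshev rate. On products of a non-flat manifold with Euclidean spaces, we find the exact rate of such schemes for every analytic retraction and isometric vector transport.
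\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\min_{x\in\M} f(x)
\end{equation}
on a Riemannian manifold $\M$, near a minimizer $x^*$ at which the Hessian has condition number at most $\kappa$. Riemannian gradient descent (RGD) converges there at the rate $\sigma^k$. The accelerated, or Chebyshev, rate is $\beta^k$. Here
\[
\sigma=1-\frac1\kappa,\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

Han, Mishra, Jawanpuria and Gao \cite{han} proposed to obtain the second rate from the first by extrapolation. Their method, Riemannian nonlinear acceleration (RiemNA), computes weights by regularized least squares as in \cite{scieur}, and then averages the iterates on the manifold. They give three averaging schemes: a recursion along geodesics, a single step built from transported gradients, and a Fr\'echet mean. For fixed weights, each agrees with the linear average up to $O(d^3(x_0,x^*))$. From this they derive the same Chebyshev bound for all three in the limit $x_0\to x^*$.

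However, extrapolation weights are not fixed. They have both signs, they vary with $x_0$, and they can grow exponentially with $k$. This leads us to ask \textit{how much acceleration each way of averaging on a manifold can deliver}. Our contributions, all in the real-analytic setting, are the following.
\begin{itemize}
\item For the recursive scheme, with the regularization analyzed in \cite{han}, the worst-case local error factor on a compact manifold is $\Theta(1/k)$. This holds for every objective whose linearized iteration has spectrum in $[0,1)$ and two distinct nonzero eigenvalues (Theorem~\ref{thm:compact}).

\item On a complete manifold of dimension at least two, the local bound of \cite[Proposition~2]{han} holds for all objectives if and only if every geodesic is minimizing (Theorem~\ref{thm:cut}). Thus that proposition needs an additional hypothesis.

\item For a single step in the span of the transported gradients, we prove the worst-case lower bound $k^{-O(1)}(\rho\sigma^k)^3$, where $\rho$ bounds the initial distance and the dimension grows with $k$. The weights may be chosen with knowledge of $x^*$. The bound holds on the product of any non-flat manifold with a Euclidean space and, for steps of length at most one, for principal component analysis (PCA). On the same instances an average of logarithms has error $O(\rho\beta^k)$ (Theorem~\ref{thm:span}).

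\item On these products, for any retraction and any isometric vector transport, the optimal worst-case rate of such a step is exactly $\max\{\beta,\sigma^q\}$, with $q=2$ or $q=3$ (Theorem~\ref{thm:retr}).
\end{itemize}

\section{Related work on the limits of acceleration}
The closest work is \cite{han}, which contains only upper bounds. Li and Bao \cite{libao} prove local linear convergence of Riemannian Anderson mixing under the assumption of bounded weights. Lu, Werner and Bai \cite{lu} carry out Anderson acceleration on the Grassmannian in the coordinates of one tangent space. The recursive average is an inductive mean in the sense of Sturm \cite{sturm}, and Dyn and Sharon \cite{dyn} use such means in subdivision schemes. We know of no earlier lower bound that separates averaging schemes for extrapolation.

In Euclidean space, Barr\'e, Taylor and d'Aspremont \cite{barre} quantify the cost of bounding the weights. Luner and Grimmer \cite{luner} and Liu \cite{liu} limit what averaging or post-processing of gradient descent can gain on smooth convex functions. Quartz, Liu and De Sterck \cite{quartz} construct divergent orbits of Anderson acceleration. The obstructions found below are geometric and disappear in Euclidean space.

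The oracle lower bounds of Hamilton and Moitra \cite{hamilton} and of Criscitiello and Boumal \cite{cb} apply to much larger classes of algorithms, but require negative curvature and a large domain. Our bounds concern extrapolation only. They hold for starting points in arbitrarily small balls, where Nesterov-type methods do accelerate \cite{zhang,kim}, and for either sign of curvature.

\section{Preliminaries}
\paragraph{Geometry.} Manifolds are connected, complete and real-analytic. We write $\Exp$ for the exponential map, $\Log_x z$ for a shortest vector that $\Exp_x$ maps to $z$ (any choice, if there are several), and $\Gamma_x^y$ for parallel transport between nearby points. Retractions $\Retr$ and vector transports $\T_x^y$ are analytic, with $\T_x^y$ linear and $\T_x^x=I$. A retraction is \emph{second order} if all curves $t\mapsto\Retr_x(tv)$ have zero acceleration at $t=0$.

\paragraph{Function classes.} We scale $f$ so that the stepsize is one. RGD is then $x_{i+1}=\Exp_{x_i}(-\grad f(x_i))$. For $\kappa\ge2$, we call $f$ \emph{$\kappa$-conditioned} if it is analytic near a critical point $x^*$ and
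\[
G:=I-\hess f(x^*)\qquad\text{satisfies}\qquad 0\preceq G\preceq\sigma I .
\]
Only the values of $f$ near $x^*$ matter. For $x_0$ near $x^*$, the function and the RGD iterates satisfy Assumptions~1 and~2 of \cite{han}.

If $g$ is $\kappa$-conditioned on $\N$ with minimizer $z^*$, a \emph{quadratic extension} of $g$ is a function $f(z,u)=g(z)+\frac12u^\top Hu$ on $\N\times\R^n$, where $n\ge0$ and $\kappa^{-1}I\preceq H\preceq I$. On the factor $\R^n$, the retraction is addition and the transport is the identity.

\paragraph{Weights.} Weights $c=(c_i)$ sum to one. We identify them with the polynomial $p(t)=\sum_ic_it^i$ and put
\[
\theta_i=\theta_i(c)=c_0+\dots+c_i,\qquad \|p\|=\max_{t\in[0,\sigma]}|p(t)|.
\]
In degree at most $k$, the least value of $\|p\|$ is $S_k=2/(\beta^k+\beta^{-k})$. It is attained by the \emph{Chebyshev weights} \cite{golub}. We write $|\cdot|$ for the Euclidean or Hermitian norm of a coordinate vector.

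\paragraph{Metric distortion.} The failure of transported steps to add up is measured by
\begin{equation}\label{eq:E}
E(y,x,v)=\T_x^yv+\Retr_y^{-1}(x)-\Retr_y^{-1}\big(\Retr_x(v)\big),\qquad v\in T_x\M .
\end{equation}
The \emph{order} $q$ of the pair $(\Retr,\T)$ is the largest integer, possibly infinite, such that $E=O((d(x,y)+\|v\|)^q)$ at every $y$. Since $E$ vanishes when $x=y$ and when $v=0$, we have $q\ge2$.

For $(\Exp,\Gamma)$ we use an expansion of Pennec \cite[Theorem~3]{pennec}, which builds on work of Gavrilov. If $x=\Exp_yw$ and $x'=\Exp_yw'$, then
\begin{equation}\label{eq:pennec}
\Gamma_x^y\Log_xx'=w'-w+\tfrac16\Riem(w',w)(w-2w')+O\big((|w|+|w'|)^4\big).
\end{equation}
Here $\langle\Riem(e_1,e_2)e_2,e_1\rangle$ is the sectional curvature of an orthonormal pair. Hence $(\Exp,\Gamma)$ has order three unless the manifold is flat.

\section{Riemannian nonlinear acceleration and its averages}
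Given $x_0,\dots,x_{k+1}$, RiemNA forms the residuals $r_i=\Gamma_{x_i}^{x_k}\Log_{x_i}x_{i+1}$ and the weights
\begin{equation}\label{eq:ls}
c^*=\mathop{\mathrm{arg\,min}}_{c_0+\dots+c_k=1}\ \Big\|\sum_{i=0}^kc_ir_i\Big\|^2+\lambda|c|^2 .
\end{equation}
The three averages of \cite{han} are
\begin{align}
\bar x&=\tilde x_k,\qquad \tilde x_0=x_0,\qquad \tilde x_i=\Exp_{\tilde x_{i-1}}\Big(\frac{c_i}{\theta_i}\Log_{\tilde x_{i-1}}x_i\Big),\tag{Avg.1}\label{a1}\\
\bar x&=\Exp_{x_k}\Big(-\sum_{i<k}\theta_ir_i\Big),\tag{Avg.2}\label{a2}\\
\bar x&\in\mathop{\mathrm{arg\,min}}_{x\in\mathcal X}\sum_ic_i\,d^2(x,x_i),\tag{Avg.3}\label{a3}
\end{align}
where $\mathcal X$ is a neighbourhood of $x^*$. The first is the default in \cite{han} and the one used in its experiments. For comparison we include the familiar average of logarithms,
\begin{equation}
\bar x=\Exp_{x_k}\Big(\sum_ic_i\Log_{x_k}x_i\Big).\tag{Avg.4}\label{a4}
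\end{equation}
In Euclidean space all four give $\sum_ic_ix_i$.

\section{Convergence of the recursive average}\label{sec:rec}
Fix $s\in(2,4)$ and take $\lambda=d^s(x_0,x^*)$. This includes the range $s\in(2,\frac83)$ of \cite{han}. Call $x_0$ \emph{admissible} if all $\theta_i(c^*)$ are nonzero, so that \eqref{a1} is defined. With $\bar x$ given by \eqref{eq:ls} and \eqref{a1}, the \emph{local error factor} is
\[
F_k(f)=\limsup_{x_0\to x^*,\ x_0\text{ admissible}}\frac{d(\bar x,x^*)}{d(x_0,x^*)}.
\]
The bound stated in \cite[Proposition~2]{han} reads $F_k(f)\le\kappa S_k$. The corresponding factor for the iterate $x_k$ itself is at most $\sigma^k$.

\begin{theorem}[Compact manifolds]\label{thm:compact}
Let $\M$ be compact and $f$ be $\kappa$-conditioned, and suppose that $G$ has at least two distinct nonzero eigenvalues. There is a constant $C$, depending only on $G$, such that for all sufficiently large $k$,
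\[
\frac1{Ck}\le F_k(f)\le\frac Ck .
\]
\end{theorem}

The reason is as follows. As $x_0$ turns away from an eigenvector of $G$, the weights change continuously and some partial sum $\theta_j$ has to change sign. Near that change, $\tilde x_j$ travels very far along a geodesic. In Euclidean space the next step undoes this excursion. On a compact manifold the next step follows a shorter geodesic, and the contribution of $x_0,\dots,x_j$ is lost. Curvature is not needed, and the theorem applies to a flat torus. The next result shows that there is no other obstruction.

\begin{theorem}[When the Chebyshev bound holds]\label{thm:cut}
Let $\dim\M\ge2$ and $\kappa\ge2$.
\begin{enumerate}
\item[(1)] If every geodesic segment of $\M$ is minimizing, then $F_k(f)\le\kappa S_k$ for every $\kappa$-conditioned $f$ and every $k\ge1$.
\item[(2)] Otherwise there is a $\kappa$-conditioned $f$ with $F_k(f)=\Theta(1/k)$ as $k\to\infty$.
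\end{enumerate}
\end{theorem}

Case (1) includes all Hadamard manifolds. Case (2) includes the sphere, Stiefel and Grassmann manifolds. The failure also occurs at the small memory depths used in practice.

\begin{proposition}[Small memory]\label{prop:small}
Consider the eigenvector problem $f(x)=\frac12x^\top Ax$ on the unit sphere.
\begin{enumerate}
\item[(1)] If $A=\mathrm{diag}(0,\frac35,\frac45)$ and $\kappa=2$, then $F_2(f)\ge\frac4{25}>\frac2{17}=\kappa S_2$.
\item[(2)] Fix $k\ge4$. There are $\kappa$-conditioned problems of this form on $\mathbb S^k$ with $F_k(f)\ge(1-o(1))\kappa^{k-2}/(k-1)$ as $\kappa\to\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
The constant in \cite[Lemma~4]{han} depends on the ratios $c_i/\theta_i$, which are unbounded as $x_0\to x^*$. In our examples the iterates $x_i$ stay close to $x^*$, but the auxiliary points $\tilde x_i$ need not. The starting points we construct are special, so these results are not about the typical behaviour seen in the experiments of \cite{han}.
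\end{remark}

\section{Lower bounds for the alternative averaging schemes}\label{sec:span}
The scheme \eqref{a2} involves no division. To find its limits, we fix a bound $\rho$ on the initial distance and let $k$ grow. Its output is $\Exp_{x_k}(\xi)$ for a vector $\xi$ in
\[
V_k=\mathrm{span}\{r_0,\dots,r_k\}.
\]
In the spirit of the classical span lower bounds \cite{nesterov}, we allow every such vector. This covers all regularization parameters, all other rules for choosing the weights, and a final mixing step along a combination of the transported gradients.

\begin{theorem}[Transported gradients at most triple the exponent]\label{thm:span}
In each of the following two settings there is a constant $C$ such that, for all $\kappa\ge2$, $k\ge1$ and $0<\rho\le1/C$, there are a $\kappa$-conditioned $f$ and a point $x_0$ with $d(x_0,x^*)\le\rho$ that have the stated property.
\begin{enumerate}
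\item[(1)] Let $\N$ be any non-flat manifold and $\M=\N\times\R^{k+2}$, with $C$ depending only on $\N$. Then
\[
d(\Exp_{x_k}\xi,x^*)\ge C^{-1}k^{-3/2}(\rho\sigma^k)^3\qquad\text{for all }\xi\in V_k .
\]
\item[(2)] Let $\M$ be the Grassmannian of $(k+3)$-planes in $\R^{2k+7}$, with $C$ absolute. Then $f$ can be taken to be a PCA objective $\frac12\mathrm{tr}(X^\top AX)$, and
\[
d(\Exp_{x_k}\xi,x^*)\ge C^{-1}k^{-4}(\rho\sigma^k)^3\qquad\text{for all }\xi\in V_k\text{ with }\|\xi\|\le1 .
\]
\end{enumerate}
On the same instances, with the Chebyshev weights, \eqref{a4} has error at most $C\rho\beta^k$ and \eqref{a2} has error at most $C\rho\beta^k+C(\rho\sigma^k)^3$.
\end{theorem}

The proof has two parts. A flat factor forces $\|p\|$ to be small for any useful choice of $\xi$. On the curved factor, a small $\|p\|$ forces $\xi$ to be close to the sum of all \emph{future} gradient steps, transported to $x_k$. Because of curvature, this sum misses $\Log_{x_k}x^*$ by a term that is cubic in $d(x_k,x^*)$.

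\begin{remark}
Fix $\kappa$ and $\rho$, and let $\varepsilon\to0$. To guarantee error $\varepsilon$ in every dimension, a step in $V_k$ needs
\[
k\ge(1-o(1))\frac{\log(1/\varepsilon)}{3\log(1/\sigma)},
\]
which is about $\frac\kappa3\log(1/\varepsilon)$ for large $\kappa$. The Chebyshev rate corresponds to about $\frac{\sqrt\kappa}2\log(1/\varepsilon)$. Note that $\beta<\sigma^3$ whenever $\kappa\ge4$.
\end{remark}

The upper bounds are not special to the hard instances.

\begin{proposition}[Upper bounds]\label{prop:upper}
Let $g$ be $\kappa$-conditioned on $\N$. There is $\rho_0>0$ such that for every $\epsilon\in(0,1-\beta)$ the following holds with some $C=C(g,\epsilon)$. Take any quadratic extension of $g$, any $x_0$ with $d(x_0,x^*)\le\rho\le\rho_0$, any $k\ge C$, and the Chebyshev weights. Then \eqref{a4}, and \eqref{a3} with $\mathcal X=\bar B(z^*,2\rho_0)\times\R^n$, have error at most $C\rho(\beta+\epsilon)^k$. The error of \eqref{a2} is at most $C\rho(\beta+\epsilon)^k+C(\rho\sigma^k)^3$.
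\end{proposition}

Thus, for \eqref{a2} on analytic problems, suitable weights reduce the distortion term $O(\rho^3)$ of \cite{han} to $O(\rho^3\sigma^{3k})$. By Theorem~\ref{thm:span}, no weights can gain more than a further polynomial factor in $k$.

\section{Lower bounds under general retraction and vector transport}\label{sec:retr}
One might hope to remove the cubic term by a better choice of retraction or transport. The analysis in \cite[Section~7]{han} assumes an isometric transport, and this already rules out such a choice.

\begin{lemma}\label{lem:order}
Suppose that $\N$ is not flat, and that $\T$ is isometric or $\Retr$ is second order. Then $q\in\{2,3\}$. If $\T$ is isometric and $\Retr$ is not second order, then $q=2$.
\end{lemma}

Now let $x_{i+1}=\Retr_{x_i}(-\grad f(x_i))$ and $r_i=-\T_{x_i}^{x_k}\grad f(x_i)$. For a $\kappa$-conditioned $g$ on $\N$, define
\[
\mathcal E_k(g,\rho)=\sup_{f,\,x_0}\ \inf_{\xi\in V_k}d(\Retr_{x_k}\xi,x^*).
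\]
The supremum is over all quadratic extensions $f$ of $g$ and all $x_0$ with $d(x_0,x^*)\le\rho$. The infimum is over vectors in the domain of the retraction.

\begin{theorem}[The exact rate]\label{thm:retr}
Let $(\Retr,\T)$ have order $q\in\{2,3\}$ on $\N$, and let $\kappa\ge2$.
\begin{enumerate}
\item[(1)] For every $\kappa$-conditioned $g$ and all small $\rho>0$, $\limsup_k\mathcal E_k(g,\rho)^{1/k}\le\max\{\beta,\sigma^q\}$.
\item[(2)] For every $\epsilon>0$ there is a $\kappa$-conditioned $g$ such that, for all small $\rho>0$, $\liminf_k\mathcal E_k(g,\rho)^{1/k}\ge\max\{\beta,\sigma^q\}-\epsilon$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks and perspectives}
Averages that agree up to cubic terms can have very different rates when they are used for extrapolation. The recursive average is limited by the cut locus, and the transport average by curvature. On analytic problems, averaging logarithms with the Chebyshev weights avoids both limits. These weights require a bound on $\kappa$, and we do not claim the same for the weights \eqref{eq:ls}.

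Our lower bounds concern a single extrapolation, and they leave room for acceleration through restarts. It would be interesting to know how many restarts \eqref{a2} needs to recover the Chebyshev rate, and whether Theorem~\ref{thm:span} has an analogue for \eqref{a1} with arbitrary weights.

\appendix

\section{Proofs for the recursive average}
We use normal coordinates at $x^*=0$ and put $\rho=|x_0|$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$ with $k$ fixed. Constants $C$ do not depend on $k$ or $\rho$. Taylor expansion gives
\begin{equation}\label{eq:lin}
x_i=G^ix_0+O(\rho^2),\qquad \Gamma_{x_k}^{x^*}r_i=(G-I)G^ix_0+O(\rho^2).
\end{equation}
Running the geodesic in \eqref{a1} backwards from $x_i$ gives
\begin{equation}\label{eq:rev}
\tilde x_i=\Exp_{x_i}\Big(\frac{\theta_{i-1}}{\theta_i}\ell_i\Big),\qquad\text{where }\ \Exp_{x_i}\ell_i=\tilde x_{i-1},\quad\|\ell_i\|=d(x_i,\tilde x_{i-1}).
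\end{equation}

\subsection{Sign changes of the partial sums}
Let $W$ and $\hat W$ have columns $\lambda^{-1/2}\Gamma_{x_k}^{x^*}r_i$ and $\lambda^{-1/2}(G-I)G^ix_0$, for $0\le i\le k$. Put $M=(I+W^\top W)^{-1}$ and $\hat M=(I+\hat W^\top\hat W)^{-1}$. Then $c^*=M\one/(\one^\top M\one)$. We have
\[
M-\hat M=M(\hat W-W)^\top\hat W\hat M+MW^\top(\hat W-W)\hat M .
\]
The matrices $M,\hat M$ have norm at most $1$, and $WM,\hat W\hat M$ have norm at most $\frac12$. Therefore
\begin{equation}\label{eq:M}
\|M-\hat M\|\le\|W-\hat W\|=O(\rho^{2-s/2})=o(1).
\end{equation}

Let $\nu_t=(1,t,\dots,t^k)^\top$. For $Z\subset[0,1)$ with $|Z|\le k$, let $\Pi_Z$ be the orthogonal projector onto $\{\nu_t:t\in Z\}^\perp$, and put $c^Z=\Pi_Z\one/(\one^\top\Pi_Z\one)$. These are the weights of least norm whose polynomial vanishes on $Z$.

Let $Z$ and $Z'=Z\cup\{b\}$ be sets of eigenvalues of $G$ with $1\le|Z|<|Z'|\le k$. We call an index $1\le j<k$ a \emph{crossing} if the following hold:
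\begin{enumerate}
\item[(a)] $\theta_j(c^Z)\,\theta_j(c^{Z'})<0$;
\item[(b)] the point $\bar c$ of the segment $[c^Z,c^{Z'}]$ with $\theta_j(\bar c)=0$ has $\theta_i(\bar c)\ne0$ for all $i>j$;
\item[(c)] for no $i<j$ do both $\theta_i(c^Z)$ and $\theta_i(c^{Z'})$ vanish.
\end{enumerate}

\begin{lemma}\label{lem:cross}
Let $j$ be a crossing. Let $e=\sum_{t\in Z}e_t$ be a unit vector with $Ge_t=te_t$ and $e_t\ne0$, and let $0\ne\epsilon_\rho\to0$. For all small $\rho$ there is an admissible $x_0=\rho e+o(\rho)$ with $|x_0|=\rho$, such that $c^*\to\bar c$ and $\theta_j/\epsilon_\rho\to1$. If moreover $\theta_j\ell_{j+1}=O(\rho)$, then
\begin{equation}\label{eq:forget}
\bar x=\theta_j\ell_{j+1}+\rho\sum_{i>j}\bar c_iG^ie+o(\rho).
\end{equation}
In particular, if $\M$ is compact, then $F_k(f)\ge|\sum_{i>j}\bar c_iG^ie|$.
\end{lemma}

\begin{proof}
Take a unit eigenvector $e'$ for $b$, and put $x_0(\tau)=\sqrt{\rho^2-\tau^2\lambda}\,e+\tau\sqrt\lambda\,e'$. Then
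\[
\hat W^\top\hat W=(\rho^2/\lambda-\tau^2)\sum_{t\in Z}|e_t|^2(1-t)^2\nu_t\nu_t^\top+\tau^2(1-b)^2\nu_b\nu_b^\top .
\]
Since $\rho^2/\lambda\to\infty$, the Sherman--Morrison formula and \eqref{eq:M} give, uniformly for bounded $\tau\ge0$,
\[
M\to(1-\chi)\Pi_Z+\chi\Pi_{Z'},\qquad \frac{\chi}{1-\chi}=\tau^2(1-b)^2|\Pi_Z\nu_b|^2 .
\]
So the limit of $c^*$ runs strictly monotonically through $[c^Z,c^{Z'})$ as $\tau$ increases. It equals $\bar c$ at some $\bar\tau>0$. By (a) and the intermediate value theorem, there are $\tau_\rho\to\bar\tau$ at which $\theta_j=\epsilon_\rho$.

For each small $\rho$, every $\theta_i$ is an analytic function of $\tau\in[0,2\bar\tau]$. By (a)--(c), none is identically zero. An arbitrarily small change of $\tau_\rho$ therefore makes $x_0$ admissible. This proves the first claim.

If $\theta_j\ell_{j+1}=O(\rho)$, then \eqref{eq:rev} and (b) give $\tilde x_{j+1}=O(\rho)$ and
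\[
\theta_{j+1}\tilde x_{j+1}=\theta_{j+1}x_{j+1}+\theta_j\ell_{j+1}+O(\rho^2).
\]
For $i>j+1$ the ratios $c^*_i/\theta_i$ are bounded. Inductively, $\tilde x_i=O(\rho)$ and $\theta_i\tilde x_i=\theta_{i-1}\tilde x_{i-1}+c^*_ix_i+O(\rho^2)$. Summing, and using $\theta_k=1$, $\theta_{j+1}\to\bar c_{j+1}$ and \eqref{eq:lin}, we get \eqref{eq:forget}.

On a compact manifold $\ell_{j+1}$ is bounded, and the last claim follows by taking $\epsilon_\rho=\rho^2$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $a\ne b$ lie in $(0,1)$, and let $Z=\{a\}$ and $Z'=\{a,b\}$. There are $j\ge1$ and $C$ such that, for all large $k$, the index $j$ is a crossing and $\sum_{i>j}\bar c_ia^i\ge1/(Ck)$. If $a$ and $b$ are small enough, then $j=1$.
\end{lemma}

\begin{proof}
In this proof, asymptotic notation refers to $k\to\infty$. For any finite $Y\subset[0,1)$ we can write $\Pi_Y\one=\one-\sum_{t\in Y}\gamma_{t,k}\nu_t$. The Gram matrix of the $\nu_t$ converges to a nonsingular matrix, and $\nu_t^\top\one$ converges. So $\gamma_{t,k}$ has a limit $\gamma_t$, and
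\begin{equation}\label{eq:proj}
|(I-\Pi_Y)\one|=O(1),\qquad \one^\top\Pi_Y\one=k+O(1).
\end{equation}
The $i$th partial sum of $\Pi_Y\one$ is $\vartheta^Y_i+o(1)$, uniformly in $0\le i\le k$, where $\vartheta^Y_i=\sum_{l\le i}(1-\sum_t\gamma_tt^l)$.

By orthogonality, the rational function $(1-z)^{-1}-\sum_t\gamma_t(1-tz)^{-1}$ vanishes on $Y$. These zeros and the residue at $1$ determine it, and we obtain
\begin{equation}\label{eq:blaschke}
\sum_{i\ge0}\vartheta_i^Yz^i=\frac1{(1-z)^2}\prod_{t\in Y}\frac{z-t}{1-tz}.
\end{equation}
Write $\vartheta=\vartheta^Z$ and $\vartheta'=\vartheta^{Z'}$, both equal to zero at index $-1$. By \eqref{eq:blaschke}, $\vartheta'_i-b\vartheta'_{i-1}=\vartheta_{i-1}-b\vartheta_i$. Both sequences grow linearly, so we may solve this recurrence in either direction:
\begin{equation}\label{eq:two}
\vartheta_i=-b\vartheta_i'+(1-b^2)\sum_{l\ge1}b^{l-1}\vartheta'_{i+l},\qquad
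\vartheta'_i=-b\vartheta_i+(1-b^2)\sum_{l=1}^ib^{l-1}\vartheta_{i-l}.
\end{equation}
Also $\vartheta_i-\vartheta_{i-1}=1-(1+a)a^i$. Thus $\vartheta$ is strictly convex on $i\ge-1$, and $\vartheta_0=-a$.

We have $\vartheta_0'=ab>0$, $\vartheta_i'\to\infty$ and $\sum_i\vartheta_i'a^i=0$. So there is a last index $j$ with $\vartheta'_j<0$, and $j\ge1$. The first formula in \eqref{eq:two} gives $\vartheta_j>0$, which proves (a) for large $k$. By convexity, $\vartheta_i\ge\vartheta_j$ for $i>j$.

If $\vartheta_i=0$ for some $0\le i<j$, then $i\ge1$ and $\vartheta_0,\dots,\vartheta_{i-1}$ are negative by convexity. The second formula then gives $\vartheta_i'<0$. This proves (c) for large $k$.

By \eqref{eq:proj}, $(k+O(1))\,\bar c=(1-\chi_k)\Pi_Z\one+\chi_k\Pi_{Z'}\one$, where $\chi_k\to\vartheta_j/(\vartheta_j-\vartheta_j')\in(0,1)$. Hence, uniformly in $j<i\le k$,
\[
(k+O(1))\,\theta_i(\bar c)\ge(1-\chi_k)\vartheta_j-o(1)\ge1/C .
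\]
This proves (b). Summation by parts gives
\[
\sum_{i>j}\bar c_ia^i=a^k+(1-a)\sum_{j<i<k}\theta_i(\bar c)a^i\ge\frac1{Ck}.
\]

Finally, as $a,b\to0$, the Taylor coefficients of the product in \eqref{eq:blaschke} for $Y=Z'$ converge in $\ell^1$ to those of $z^2$. For small $a,b$ this gives $\vartheta_i'\ge(i-1)-\frac14(i+1)>0$ for all $i\ge2$, so $j=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compact}}
The lower bound follows from Lemmas~\ref{lem:cross} and~\ref{lem:large}.

The upper bound holds on every complete manifold. By \eqref{eq:rev},
\[
|\theta_i|\,d(\tilde x_i,x_i)\le|\theta_{i-1}|\,d(\tilde x_{i-1},x_i)\le|\theta_{i-1}|\big(d(\tilde x_{i-1},x_{i-1})+d(x_{i-1},x_i)\big).
\]
So $d(\bar x,x_k)\le\sum_{i<k}|\theta_i|\,d(x_i,x_{i+1})$.

Let $Y$ be the spectrum of $G$. Then $I-\hat M=(I-\Pi_Y)(I-\hat M)(I-\Pi_Y)$ and $\|I-\hat M\|\le1$. By \eqref{eq:proj}, $|\hat M\one-\one|\le C$ and $\one^\top\hat M\one\ge k-C$. With \eqref{eq:M}, this gives $|c_i^*|\le C/k$ for each large $k$ and all small enough $\rho$. Since $d(x_i,x_{i+1})\le\rho\sigma^i+O(\rho^2)$, we conclude that
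\[
F_k(f)\le\sigma^k+\frac Ck\sum_{i\ge0}(i+1)\sigma^i .
\]
Here $\sigma$ may be replaced by $\|G\|$, so the constant depends only on $G$. \qed

\subsection{Proof of Theorem \ref{thm:cut}}
\emph{Part (1).} There are no cut points, so each $\Exp_x$ is a diffeomorphism and $d^2$ is smooth on $\M\times\M$. We claim that, for $x$ near $x^*$ and \emph{all} $z\in\M$,
\begin{equation}\label{eq:hess}
\big\|\hess\tfrac12d^2(\cdot,z)(x)-I\big\|\le C\,d(x,z).
\end{equation}
For $d(x,z)\le2$ this follows from smoothness and compactness, since the left side vanishes at $z=x$.

For $d(x,z)>2$ we use the classical Riccati argument for manifolds without conjugate points \cite{green}. Along the unit-speed ray $\gamma$ from $z$ through $x$, the operator $U=\hess d(\cdot,z)$ is smooth after time zero and satisfies $U'+U^2+\Riem(\cdot,\gamma')\gamma'=0$. Let $\Lambda^2>0$ bound the absolute sectional curvature on $B(x^*,2)$. For a parallel unit field $w$, the function $\phi=\langle Uw,w\rangle$ satisfies $\phi'\le\Lambda^2-\phi^2$ for one unit of time before and after $x$. It is finite on that interval, so comparison with the solutions $\Lambda\coth(\Lambda(t-t_0))$ gives $|\phi|\le\Lambda\coth\Lambda$ at $x$. Since $\hess\frac12d^2=d\cdot U+\gamma'\otimes\gamma'$, this proves \eqref{eq:hess}.

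The gradient of $\frac12d^2(\cdot,z)$ at $x$ is $-\Log_xz$. Integrating \eqref{eq:hess} from $x_{i-1}$ to $x_i$ gives, in coordinates and uniformly in $z$,
\[
\Log_{x_i}z=\Log_{x_{i-1}}z-(x_i-x_{i-1})+O\big(\rho\,d(x_{i-1},z)+\rho^2\big).
\]
Put $u_i=\theta_i\Log_{x_i}\tilde x_i$. Because all geodesics minimize, \eqref{eq:rev} gives $u_i=\theta_{i-1}\Log_{x_i}\tilde x_{i-1}$. Hence
\[
u_0=0,\qquad u_i=u_{i-1}-\theta_{i-1}(x_i-x_{i-1})+O\big(\rho|u_{i-1}|+\rho^2|\theta_{i-1}|\big).
\]
It follows that $u_i=O(\rho|c^*|)$ and $x_k+u_k=p(G)x_0+O(\rho^2|c^*|)$, where $p$ is the polynomial of $c^*$.

Comparing $c^*$ with the Chebyshev weights in \eqref{eq:ls} gives
\[
\Big\|\sum_ic_i^*r_i\Big\|^2+\lambda|c^*|^2\le(S_k^2+o(1))\rho^2 .
\]
Thus $\rho^2|c^*|=O(\rho^{3-s/2})=o(\rho)$. By \eqref{eq:lin}, $|(I-G)p(G)x_0|\le(S_k+o(1))\rho$, and so $|p(G)x_0|\le(\kappa S_k+o(1))\rho$. In particular $u_k=O(\rho)$, and $\bar x=\Exp_{x_k}u_k=p(G)x_0+o(\rho)$. This proves (1).

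\medskip\noindent\emph{Part (2).} Choose $x^*$, a unit vector $e$ and $T>0$ with $T':=d(x^*,\Exp_{x^*}(Te))<T$. Choose $a\ne b$ in $(0,\frac12)$ for which $j=1$ in Lemma~\ref{lem:large}. Let $G$ equal $a$ on $e$ and $b$ on $e^\perp$, and put $f(x)=\frac12x^\top(I-G)x$ in normal coordinates.

Let $\varsigma=\sum_{i>1}\bar c_ia^i\ge1/(Ck)$. The polynomial of $\bar c$ vanishes at $a$, and $\bar c_1=-\bar c_0$. So $\bar c_0(1-a)=-\varsigma$. Apply Lemma~\ref{lem:cross} with $\epsilon_\rho=-\varsigma\rho/T$. Since $\ell_1=\rho(1-a)e+o(\rho)$, we have $(\theta_0/\theta_1)\ell_1\to Te$, and therefore $\|\ell_2\|\to T'$. Now \eqref{eq:forget} gives
\[
F_k(f)\ge\varsigma\,(1-T'/T).
\]
The matching upper bound was shown in the proof of Theorem~\ref{thm:compact}. \qed

\subsection{Proof of Proposition \ref{prop:small}}
The matrix $A=\mathrm{diag}(0,I-G)$ realizes any prescribed $G$, with minimizer at the first basis vector. In both parts we take $|Z|=k-1$. Put $\pi(t)=\prod_{a\in Z}(t-a)$. The squared coefficient norm of $\pi(t)(\alpha+\gamma t)$ is symmetric and strictly convex in $(\alpha,\gamma)$, so $c^Z$ has $\alpha=\gamma$. The segment $[c^Z,c^{Z'}]$ therefore consists of the polynomials
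\[
\frac{\pi(t)}{\pi(1)}\cdot\frac{t-\zeta}{1-\zeta},\qquad -1\le\zeta\le b .
\]

(1) Take $Z=\{\frac25\}$ and $b=\frac15$. Then $\theta_1(c^Z)=\frac16$, $\theta_1(c^{Z'})=-\frac{13}{12}$ and $\theta_0(c^Z)\ne0$. So $j=1$ is a crossing with $\bar c_2=1$, and Lemma~\ref{lem:cross} gives $F_2(f)\ge(\frac25)^2$.

(2) Let $Z'$ consist of $k$ distinct points of $[\sigma-\kappa^{-2},\sigma]$, and let these be the eigenvalues of $G$. As $\kappa\to\infty$, we have $\pi(t)\to(t-1)^{k-1}$ and $\pi(1)\sim\kappa^{1-k}$. For $0\le i<k$, uniformly in $\zeta$,
\[
(1-\zeta)\pi(1)\,\theta_i\to(-1)^{k-i}\Big[\binom{k-2}{i-1}+\zeta\binom{k-2}{i}\Big].
\]
For $i=1$ the bracket changes sign at $\zeta=-1/(k-2)\in(-1,0)$. For every other $i<k$ it is nonzero at that point. So $j=1$ is a crossing for large $\kappa$, and $|\bar c_0|\sim\kappa^{k-1}/(k-1)$. Finally, $\sum_{i>1}\bar c_iG^ie=-\bar c_0(I-G)e$ has norm at least $|\bar c_0|/\kappa$, and Lemma~\ref{lem:cross} applies. \qed

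\section{Proofs for the alternative averaging schemes}
Sections~\ref{sec:id} and~\ref{sec:slow} apply to any pair $(\Retr,\T)$ of finite order $q$ on an $m$-dimensional manifold $\N$. We use normal coordinates at $z^*=0$ and extend all analytic maps holomorphically to a small complex ball. On a small real ball, coordinate norms and distances are within a factor two of the Riemannian ones.

\subsection{An identity for the error}\label{sec:id}
To $\xi=\sum_{i=0}^k\alpha_ir_i$ we attach the polynomial
\[
p(t)=t^k-(1-t)\sum_{i=0}^k\alpha_it^i=\sum_{i=0}^{k+1}c_it^i .
\]
Then $p(1)=1$, and every sequence $(s_i)$ satisfies
\begin{equation}\label{eq:abel}
s_k+\sum_i\alpha_i(s_{i+1}-s_i)=\sum_ic_is_i .
\end{equation}
For \eqref{a2}, the $c_i$ are the given weights. On a product, the same $p$ serves every factor. On $\R^n$, \eqref{eq:abel} shows that the output is $p(I-H)u_0$.

On $\N$, put $v=-\grad g$, $\Phi(z)=\Retr_z(v(z))$ and $z_i=\Phi^i(z_0)$. Then $\mathrm D\Phi(0)=G$, where $G$ now refers to $g$. Define
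\[
h_y(z)=\sum_{i\ge0}\T_{\Phi^i(z)}^y\,v(\Phi^i(z)),\qquad D(y)=h_y(y)-\Retr_y^{-1}(z^*).
\]
The series converges uniformly on a small complex ball, and $h_y(0)=0$. For $y=z_k$, the $\N$-component of $r_i$ is $h_y(z_i)-h_y(z_{i+1})$. By \eqref{eq:abel}, the $\N$-component $\xi_\N$ of $\xi$ satisfies
\begin{equation}\label{eq:id}
\xi_\N-\Retr_y^{-1}(z^*)=D(y)-\sum_ic_ih_y(z_i),\qquad y=z_k .
\end{equation}
The term $D(y)$ does not depend on the weights.

Telescoping \eqref{eq:E} gives $D(y)=\sum_{i\ge0}E(y,\Phi^i(y),v(\Phi^i(y)))$. Let $P(w,v)$ be the homogeneous part of degree $q$ of $E(z^*,w,v)$. For every $y$, the function $E(y,y+w,v)$ has no terms of degree less than $q$ in $(w,v)$. Taking Taylor coefficients term by term, we obtain
\begin{equation}\label{eq:DG}
D(y)=D_G(y)+O(|y|^{q+1}),\qquad D_G(y):=\sum_{i\ge0}P\big((G^i-I)y,\,(G-I)G^iy\big).
\end{equation}

\subsection{The hard instances}\label{sec:slow}
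We need the classical linearization of Koenigs \cite{koenigs} and Poincar\'e, with explicit constants.

\begin{lemma}\label{lem:koenigs}
Let $G$ be real symmetric with spectrum in $[b,a]$, where $a<1$ and $\delta:=b-a^2>0$. Let $\Phi$ be holomorphic, real on real points, and satisfy $|\Phi(z)-Gz|\le\Lambda\delta|z|^2$ for $|z|\le1/\Lambda$. Then there is a holomorphic map $\psi$ on $|w|<1/(32\Lambda)$, real on real points, with
\[
\Phi(\psi(w))=\psi(Gw),\qquad|\psi(w)|\le2|w|,\qquad|\psi(w)-w|\le8\Lambda|w|^2 .
\]
\end{lemma}

\begin{proof}
Rescale so that $\Lambda=1$. On $|z|\le\frac18$ we have $|\Phi(z)|\le\mu|z|$, where $\mu=a+\delta/8<1$ and $\mu^2\le b-\delta/2$. Consecutive terms of the sequence $G^{-n}\Phi^n(z)$ differ by at most $b^{-n-1}\delta\mu^{2n}|z|^2$. So the sequence has a limit $\Psi$, with $\Psi\circ\Phi=G\Psi$ and $|\Psi(z)-z|\le2|z|^2$.

Cauchy's estimate gives $\|\mathrm D\Psi-I\|\le\frac12$ on the $\Phi$-invariant ball $|z|\le\frac1{16}$. By the contraction principle, each $w$ with $|w|<\frac1{32}$ has a unique preimage $\psi(w)$ in that ball, and $|\psi(w)|\le2|w|$. The other claims follow.
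\end{proof}

Next let $0\preceq G\preceq\sigma I$, and let $h$ be holomorphic on a neighbourhood of $|w|\le2|w_0|$ with $h(0)=0$. Then, for every polynomial $p=\sum_ic_it^i$,
\begin{equation}\label{eq:harm}
\Big|\sum_ic_ih(G^iw_0)\Big|\le2^m\,\|p\|\sup_{|w|\le2|w_0|}|h(w)| .
\end{equation}
To see this, work in an orthonormal eigenbasis of $G$, with eigenvalues $t=(t_1,\dots,t_m)$. Write $h(\zeta_1w_{0,1},\dots,\zeta_mw_{0,m})=\sum_{\gamma\ne0}h_\gamma\zeta^\gamma$. Cauchy's estimate gives $|h_\gamma|\le2^{-|\gamma|}\sup|h|$. The sum in \eqref{eq:harm} equals $\sum_\gamma h_\gamma\,p(t^\gamma)$, and each $t^\gamma$ lies in $[0,\sigma]$.

\paragraph{The curved factor.} Fix an analytic map $\varphi(z)=z+O(|z|^2)$. It will be the identity except in the PCA example. For a symmetric $G$ with spectrum in $[\sigma-\frac1{4\kappa},\sigma]$, let
\begin{equation}\label{eq:g}
g(z)=\tfrac12\varphi(z)^\top(I-G)\varphi(z).
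\end{equation}
From here to the end of Section~\ref{sec:pfspan}, constants depend only on $\N,z^*,\Retr,\T$ and $\varphi$. They do not depend on $G,\kappa,k$ or $\rho$.

The field $v$ is linear in $I-G$, and $\|I-G\|\le2/\kappa$. So on a complex ball of radius $1/C$,
\[
|v(z)|\le\frac{C|z|}\kappa,\qquad|\Phi(z)-Gz|\le\frac{C|z|^2}\kappa,\qquad|\Phi(z)|\le\Big(1-\frac1{2\kappa}\Big)|z| .
\]
It follows that $|h_y(z)|\le C|z|$ and that $D$ is bounded by $C$ on this ball. By Cauchy's estimates, $|D(y)|\le C|y|^q$ and the remainder in \eqref{eq:DG} is uniform. Since $\sigma-\frac1{4\kappa}-\sigma^2\ge\frac1{4\kappa}$, Lemma~\ref{lem:koenigs} applies with $\Lambda\le C$. In particular,
\begin{equation}\label{eq:Dpsi}
|D(\psi(w))-D_G(w)|\le C|w|^{q+1}\qquad\text{for }|w|\le1/C.
\end{equation}

\begin{lemma}\label{lem:alt}
Let $b$ be the least eigenvalue of $G$, let $\rho\le1/C$, and let $w$ be real with $|w|\le\rho b^k/4$. Start RGD for \eqref{eq:g} at $z_0=\psi(G^{-k}w)$. Then $|z_0|\le\rho/2$, the point $y=z_k$ equals $\psi(w)$, and every choice of $\alpha_0,\dots,\alpha_k$ satisfies
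\[
\max\big\{\rho\|p\|,\ d(\Retr_y\xi_\N,z^*)\big\}\ge|D(y)|/C .
\]
\end{lemma}

\begin{proof}
Put $w_0=G^{-k}w$. Then $|w_0|\le\rho/4$ and $z_i=\psi(G^iw_0)$. Applying \eqref{eq:harm} to $h_y\circ\psi$ gives
\begin{equation}\label{eq:hsum}
\Big|\sum_ic_ih_y(z_i)\Big|\le C_1\rho\|p\| .
\end{equation}
If $C_1\rho\|p\|\ge|D(y)|/2$, we are done. Otherwise \eqref{eq:id} shows that $|\xi_\N-\Retr_y^{-1}(z^*)|$ lies between $|D(y)|/2$ and $3|D(y)|/2$. Both vectors then have norm at most $C\rho$, and $\Retr_y$ is uniformly bi-Lipschitz on that ball.
\end{proof}

\paragraph{The flat factor.} Let $n=k+2$ and $t_l=\frac\sigma2\big(1+\cos\frac{(2l-1)\pi}{2n}\big)$ for $1\le l\le n$. Expand $p$ in the Chebyshev polynomials of $[0,\sigma]$, with coefficients $\hat p_0,\dots,\hat p_{n-1}$. Discrete orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nodes}
\sum_lp(t_l)^2\ge\frac n2\sum_j\hat p_j^2\ge\frac12\|p\|^2 .
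\end{equation}
Take $H=\mathrm{diag}(1-t_l)$ and $u_0=\rho\one/(2\sqrt n)$. The error on $\R^n$ is then at least $\rho\|p\|/\sqrt{8n}$, and $\|p\|\ge S_{k+1}$. With $z_0$ as in Lemma~\ref{lem:alt}, we have $d(x_0,x^*)\le\rho$ and
\begin{equation}\label{eq:main}
\inf_{\xi\in V_k}d(\Retr_{x_k}\xi,x^*)\ge\frac1{C\sqrt k}\max\big\{\rho S_{k+1},\ |D(\psi(w))|\big\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:span}}\label{sec:pfspan}
\emph{The cubic term.} Choose $z^*$ and an orthonormal pair $e_1,e_2$ with sectional curvature $K\ne0$. Put
\[
a=\sigma,\qquad b=\sigma-\frac1{4(k+\kappa)},\qquad\omega=\frac{a-b}{1-ab},\qquad\tau=\frac{\rho b^k}8,\qquad w=\tau(e_1+e_2).
\]
Let $G$ equal $b$ on $e_2$ and $a$ on $e_2^\perp$. By \eqref{eq:pennec}, $P(u,v)=-\frac16\Riem(v,u)(u+2v)$. Substituting in \eqref{eq:DG} gives
\[
\langle D_G(w),e_2\rangle=-\frac{K\tau^3}6\sum_{i\ge0}\mu_i\big(1-(2a-1)a^i\big),\qquad
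\mu_i=(1-a)a^i(1-b^i)-(1-b)b^i(1-a^i).
\]
Summing geometric series, we find
\[
\sum_i\mu_i=\omega,\qquad\sum_i\mu_ia^i=\omega\,\frac{a(1-b)}{(1+a)(1-a^2b)}\in\Big[0,\frac\omega2\Big].
\]
Hence $|D_G(w)|\ge|K|\omega\tau^3/12$.

Since $1-ab\le\frac9{4\kappa}$, we have $\omega\ge\frac\kappa{9(k+\kappa)}\ge\frac1{14k}$. Also $\sigma^k\le e^{-k/\kappa}\le\frac\kappa{k+\kappa}$, so $\tau\le2\rho\omega$. Finally, $b^k\ge\sigma^k/2$ by Bernoulli's inequality. For $\rho\le1/C$, \eqref{eq:Dpsi} therefore gives
\begin{equation}\label{eq:Dlow}
|D(\psi(w))|\ge\frac{|K|}{24}\,\omega\tau^3\ge\frac{(\rho\sigma^k)^3}{Ck}.
\end{equation}

\medskip\noindent\emph{Part (1).} Combine \eqref{eq:main} and \eqref{eq:Dlow}.

\medskip\noindent\emph{Part (2).} Let
\[
A=\mathrm{diag}(0,1-a,1-b)\oplus\bigoplus_{l=1}^n\mathrm{diag}(0,1-t_l).
\]
Minimizing $f$ is PCA for the matrix $I-A\succeq0$. The minimizer is $\ker A$. The eigenvalues of the Hessian there are the nonzero eigenvalues of $A$, so $f$ is $\kappa$-conditioned.

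The subspaces that are sums of one line from each block form a submanifold $\mathbb{RP}^2\times(\mathbb{RP}^1)^n$. It is a component of the fixed set of the blockwise sign changes, which are isometries that preserve $f$. It is therefore totally geodesic, and $\grad f$ is tangent to it. Distances between its points are the product distances, since the principal angles are the angles between corresponding lines. We may thus compute factor by factor.

On $\N=\mathbb{RP}^2$ we have $K=1$, and the objective is \eqref{eq:g} with $\varphi(z)=z\sin|z|/|z|$ for real $z$. So Lemma~\ref{lem:alt} and \eqref{eq:Dlow} hold with absolute constants.

On the $l$th circle, RGD is the map $\Phi_l(\phi)=\phi-\frac{1-t_l}2\sin2\phi$. For complex $|\phi|\le1$ it satisfies $|\Phi_l(\phi)-t_l\phi|\le(1-t_l)|\phi|^2$. Lemma~\ref{lem:koenigs} applies with $\delta=t_l(1-t_l)$ and $\Lambda=1/t_l\le8n^2$, and gives a map $\psi_l$. Start at $\psi_l(\eta)$, where $\eta=\rho/(4n^3)$. Then $d(x_0,x^*)\le\rho$.

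By \eqref{eq:abel}, the output angle is $\bar\phi_l=\sum_ic_i\psi_l(t_l^i\eta)$. Applying \eqref{eq:harm} to $\psi_l-\mathrm{id}$ gives
\[
|\bar\phi_l-\eta\,p(t_l)|\le512\,n^2\eta^2\|p\| .
\]
The Euclidean norm of these $n$ errors is at most $128\rho\eta\|p\|$. For $\rho\le1/640$, \eqref{eq:nodes} then gives
\begin{equation}\label{eq:circ}
\tfrac12\eta\|p\|\le|\bar\phi|\le2\sqrt n\,\eta\|p\| .
\end{equation}
If $\|\xi\|\le1$, then every $|\bar\phi_l|$ is less than $\pi/2$. The error on the circles is then $|\bar\phi|\ge\rho\|p\|/(8n^3)$. Lemma~\ref{lem:alt} and \eqref{eq:Dlow} now give the lower bound.

\medskip\noindent\emph{Upper bounds.} The Chebyshev weights have $\|p\|\le2\beta^k$. Under either scheme, the error on $\R^n$, or on the circles by \eqref{eq:circ}, is at most $C\rho\beta^k$. On $\N$, apply \eqref{eq:harm} to $\Log_y\psi(\cdot)-\Log_yz^*$. This gives $|\sum_ic_i\Log_yz_i-\Log_yz^*|\le C\rho\beta^k$, and hence the bound for \eqref{a4}. The bound for \eqref{a2} follows from \eqref{eq:id}, \eqref{eq:hsum} and $|D(y)|\le C|y|^3\le C(\rho\sigma^k)^3$. \qed

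\subsection{Proof of Proposition \ref{prop:upper}}\label{sec:upper}
Constants may now depend on $g$. For a general spectrum, a linearization $\psi$ need not exist. We use instead the classical description of the spectrum of an analytic composition operator (compare \cite{ruelle}), and include the argument. It applies to any retraction.

Choose a complex ball $B$ about $0$ on which $|\Phi(z)|\le\mu|z|$ with $\mu<1$. Let $X$ be the Banach space of bounded holomorphic functions on $B$ that vanish at $0$, and let $\mathcal Kh=h\circ\Phi$. The functions vanishing to order at least $N$ form a closed invariant subspace $X_N$. On $X_N$ we have $\|\mathcal K\|\le\mu^N$, by the Schwarz lemma. On the finite-dimensional quotient $X/X_N$, the operator is triangular in the monomials of an eigenbasis of $G$. Its diagonal entries are nonempty products of eigenvalues of $G$, so they lie in $[0,\sigma]$. Since $N$ is arbitrary, the spectrum of $\mathcal K$ lies in $[0,\sigma]$.

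Let $p$ be the polynomial of the Chebyshev weights. On a thin enough ellipse with foci $0$ and $\sigma$, we have $|p|\le2(\beta+\epsilon)^k$. Integrating the resolvent around this ellipse gives $\|p(\mathcal K)\|\le C(\beta+\epsilon)^k$. By the Schwarz lemma again,
\begin{equation}\label{eq:koop}
\Big|\sum_ic_ih(z_i)\Big|=|(p(\mathcal K)h)(z_0)|\le C\rho(\beta+\epsilon)^k\sup_B|h|,\qquad h\in X .
\end{equation}
We take $B$ and $\rho_0$ so small that the functions used below are bounded on $B$, uniformly in $|y|\le2\rho_0$.

On $\R^n$, each scheme has error at most $\rho S_k$. On $\N$, the bound for \eqref{a4} follows by applying \eqref{eq:koop} to the components of $\Log_y(\cdot)-\Log_yz^*$ with $y=z_k$.

For \eqref{a3}, first apply \eqref{eq:koop} to $d^2(y,\cdot)-d^2(y,z^*)$. It shows that $\sum_ic_id^2(y,z_i)\to d^2(y,z^*)$ uniformly. So for large $k$, every minimizer $y$ lies in the interior of the ball, and $\sum_ic_i\Log_yz_i=0$. Applying \eqref{eq:koop} to the logarithms at this $y$ then bounds $\|\Log_yz^*\|=d(y,z^*)$.

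For \eqref{a2}, note that $|\Phi(z)|\le(\sigma+C|z|)|z|$ and $|z_i|\le\mu^i\rho$. Hence $|z_k|\le C\rho\sigma^k$. From \eqref{eq:id}, \eqref{eq:DG} and \eqref{eq:koop} we obtain, for large $k$,
\begin{equation}\label{eq:upq}
d(\Retr_{x_k}\xi,x^*)\le C\rho(\beta+\epsilon)^k+C(\rho\sigma^k)^q .
\end{equation}
For $(\Exp,\Gamma)$ we have $q=3$, unless $\N$ is flat, in which case $D=0$. \qed

\section{Proofs under general retraction and vector transport}

\subsection{Proof of Lemma \ref{lem:order}}
Fix $y$ and use $\Retr_y^{-1}$ as a chart. In this chart, write $\Retr_w(v)=w+v+B_w(v,v)+O(|v|^3)$ with $B_w$ symmetric, and let $\T_w$ be the matrix of the transport from $w$ to $y$. Then
\[
E(y,w,v)=(\T_w-I)v-B_w(v,v)+O(|v|^3).
\]
If the order is at least $N$, then $\T_w-I=O(|w|^{N-1})$ and $B_w=O(|w|^{N-2})$.

Suppose that $\T$ is isometric. The metric at $w$ is then $\langle\T_w\cdot,\T_w\cdot\rangle_y$, which is constant up to $O(|w|^{N-1})$. If $N=4$, the curvature vanishes at $y$. If $N=3$, the Christoffel symbols vanish at $y$, so the curves $\Retr_y(tv)=tv$ have zero initial acceleration.

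Suppose instead that $\Retr$ is second order. Then $-2B_w$ is the array of Christoffel symbols at $w$. If $N=4$, these are $O(|w|^2)$, and again the curvature vanishes at $y$.

Since $y$ is arbitrary, both claims follow. \qed

\subsection{Proof of Theorem \ref{thm:retr}}
Part (1) follows from \eqref{eq:upq}. For part (2), choose $z^*$ at which $P\ne0$. We must show that the distortions of the individual steps do not always cancel.

\begin{lemma}\label{lem:nonzero}
Let $q\in\{2,3\}$ and $P\ne0$. Every nonempty open set of symmetric matrices $0\prec G\prec I$ contains a matrix with $D_G\not\equiv0$.
\end{lemma}

\begin{proof}
Suppose not. Since $D_G(y)$ is analytic in $G$, it then vanishes for all $0\prec G\prec I$ and all $y$.

Let $Q$ be the nonzero part of $P(w,v)$ of lowest degree $j$ in $v$, and let $i=q-j$ be its degree in $w$. Because $E$ vanishes for $w=0$ and for $v=0$, we have $i,j\ge1$. Because $q\le3$, one of $i,j$ equals $1$.

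Put $G=e^{-\epsilon L}$ with $L\succ0$, multiply $D_G(y)$ by $(-1)^q\epsilon^{1-j}$, and let $\epsilon\to0$. The sum in \eqref{eq:DG} becomes a Riemann sum with exponentially decaying terms, and the parts of higher degree in $v$ tend to zero. Thus
\begin{equation}\label{eq:flow}
\int_0^\infty Q\big((I-e^{-tL})y,\ Le^{-tL}y\big)\,dt=0\qquad\text{for all }L\succ0\text{ and all }y .
\end{equation}
Taking $L=I$ gives $Q(y,y)=0$ for all $y$, and hence $\partial_vQ(y,y)=-\partial_wQ(y,y)$.

Now differentiate \eqref{eq:flow} at $L=I$ in a symmetric direction $J$. The two arguments of $Q$ have derivatives $te^{-t}Jy$ and $(1-t)e^{-t}Jy$. By homogeneity,
\[
\partial_wQ(y,y)[Jy]\int_0^\infty(1-e^{-t})^{i-1}e^{-jt}\,(e^{-t}-1+t)\,dt=0 .
\]
The integrand is positive, and $Jy$ is arbitrary when $y\ne0$. So both partial derivatives of $Q$ vanish on the diagonal. If $j=1$, then $Q(w,v)=\partial_vQ(w,w)[v]=0$. If $i=1$, then $Q(w,v)=\partial_wQ(v,v)[w]=0$. Either case contradicts $Q\ne0$.
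\end{proof}

Let $0<\epsilon'<\frac1{4\kappa}$. By Lemma~\ref{lem:nonzero}, there are a matrix $G$ with spectrum in $(\sigma-\epsilon',\sigma)$ and a unit vector $e$ with $D_G(e)\ne0$. Let $b$ be the least eigenvalue of $G$, and take $g$ as in \eqref{eq:g}. This function does not depend on $k$.

For each $k$, take $w=(\rho b^k/4)\,e$. By \eqref{eq:Dpsi},
\[
|D(\psi(w))|\ge\tfrac12|D_G(e)|\,(\rho b^k/4)^q
\]
for all large $k$. Hence \eqref{eq:main} gives $\liminf_k\mathcal E_k(g,\rho)^{1/k}\ge\max\{\beta,(\sigma-\epsilon')^q\}$. Choosing $\epsilon'$ small enough proves part (2). \qed

\end{document}
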